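# Fact-Free Learning with a Shortlist: Near-Optimal Hardness of Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragones, Gilboa, Postlewaite and Schmeidler showed that it is NP-complete to decide whether $k$ out of $m$ variables attain a given $R^2$. I show that a much cruder question is also hard in the worst case. Fix $\varepsilon,\delta\in(0,1)$. Unless every problem in NP can be solved in subexponential time, no polynomial algorithm can distinguish two kinds of rational data sets. In the first, $2^{(\log\log m)^{2+\delta}}$ variables give $R^2=1$. In the second, every set of at most $(1-\varepsilon)m$ variables gives $R^2\le 2^{-m}$. Under the same assumption, the number of variables needed for a given positive $R^2$ cannot be approximated within $m/2^{(\log\log m)^{2+\delta}}$, although a factor of $O(m/\log m)$ is attainable. The reduction is deterministic and does not use the PCP theorem.

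## 1 Introduction

A person can possess all the evidence for a simple law and never notice the law. Aragones, Gilboa, Postlewaite and Schmeidler (2004), henceforth AGPS, explain this by computational complexity. They identify a law with a regression on few variables, and prove that deciding whether an accurate one exists is NP-complete.

Their theorem concerns an agent who insists on an exact number of variables. A more modest agent might reason as follows.

> Analyst: "A handful of these indicators determine our sales exactly, but I cannot find out which."
>
> Manager: "Then give me a shortlist. Half of them will do."
>
> Analyst: "I cannot promise that the half I pick will explain anything."
>
> Manager: "Surely you can strike out one indicator in a hundred?"

This paper shows that, under standard complexity assumptions, even the last request cannot always be met efficiently. The interesting question is how small the handful can be. With $m$ variables and a handful of size $O(\log m)$, a simple procedure produces a shortlist. I prove that a handful of size
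$$2^{(\log\log m)^{2+\delta}}$$
already defeats every polynomial procedure, unless NP has subexponential algorithms. This number grows more slowly than any power of $m$, and more slowly than $2^{(\log m)^\gamma}$ for any $\gamma>0$.

AGPS left open how well their problem can be approximated. Foster, Karloff and Thaler (2015) showed that one cannot succeed with $2^{(\log m)^{1-\delta}}$ times the optimal number of variables, unless NP has randomized quasi-polynomial algorithms. That factor is smaller than every power of $m$. The factor obtained here is nearly $m$ itself.

Section 2 defines the problem and Section 3 states the results. Section 4 discusses their scope and the earlier literature. The proofs are in the Appendix.

## 2 Regularities and Shortlists

A knowledge base is a matrix of rational numbers, written in binary. Its rows are observations. Its columns are explanatory variables $X=(X_1,\dots,X_m)$ and a predicted variable $Y$. For a set $K$ of explanatory variables, $R_K^2$ is the coefficient of determination when $Y$ is regressed on $K$ and a constant. Logarithms are to base 2.

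For a function $\kappa$ and a number $\varepsilon\in(0,1)$, consider the following task.

**Problem Shortlist$(\kappa,\varepsilon)$.** Given a knowledge base that satisfies one of the following conditions, decide which.

- **Yes:** some $K$ with $|K|\le\kappa(m)$ has $R_K^2=1$.
- **No:** every $K$ with $|K|\le(1-\varepsilon)m$ has $R_K^2\le2^{-m}$.

Suppose that, whenever a perfect rule with $\kappa(m)$ variables exists, an agent can discard a fraction $\varepsilon$ of the variables and retain $R^2>2^{-m}$. She can then solve this problem by computing the $R^2$ of her shortlist. A lower bound for the decision problem therefore applies to her as well.

## 3 The Complexity of Shortlisting

The main theorem translates satisfiability into regression. A *formula of size $N$* is a 3-CNF formula with at most $N$ variables and at most $N$ clauses, where $N\ge4$. The parameter $w$ sets the size of the knowledge base. The point is that the hidden rule grows very slowly as $w$ increases.

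**Theorem 1** *For every $\varepsilon\in(0,1)$ there are a constant $c$ and a deterministic algorithm with the following property. Given a formula of size $N$ and an integer $w\ge\log N$, it produces in time $2^{O(w)}$ a knowledge base with $m\ge2^w$ explanatory variables and an integer $k$ satisfying*
$$\log k\le c\,(\log N+\log w\cdot\log\log N)\,\log\frac{2w}{\log N},$$
*such that:*

1. *if the formula is satisfiable, some $K$ with $|K|\le k$ has $R_K^2=1$;*
2. *otherwise, every $K$ with $|K|\le(1-\varepsilon)m$ has $R_K^2\le2^{-m}$.*

Different choices of $w$ give different lower bounds.

**Theorem 2** *Fix $\varepsilon,\delta\in(0,1)$.*

*(i) For $\kappa(m)=m^\delta$, Shortlist$(\kappa,\varepsilon)$ is NP-hard.*

*(ii) For $\kappa(m)=2^{(\log m)^\delta}$, it has no polynomial algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$.*

*(iii) For $\kappa(m)=2^{(\log\log m)^{2+\delta}}$, it has no polynomial algorithm unless $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{N^\gamma})$.*

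Part (i) contains the hardness assertion of AGPS, since any fixed $r\in(0,1]$ exceeds $2^{-m}$ for large $m$. Parts (ii) and (iii) are the main consequences. The inclusion in (iii) would, in particular, refute the Exponential Time Hypothesis.

The function $\kappa$ cannot be lowered much further. The following observation adapts the partition method of Berman and Karpinski (2002).

**Proposition 3** *Let $\varepsilon\in(0,1)$, and suppose that some $k$ variables attain $R^2\ge r$. With at most $(2e/\varepsilon)^k$ regressions one can find at most $\varepsilon m+k$ variables that attain $R^2\ge r$.*

Thus shortlisting is easy for $\kappa=O(\log m)$. Under the assumption of (iii), it is hard for $\kappa=(\log m)^{(\log\log m)^{1+\delta}}$.

The proof of Theorem 1 has two parts. The first replaces a truth assignment by a small number of short fingerprints, and introduces one variable for each possible value of each fingerprint. Linear equations force any sparse solution to be a signed combination of genuine assignments. Each round of this construction takes roughly the square root of the length of the strings involved, so only $O(\log\log N)$ rounds are needed.

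At that stage an unsatisfiable formula forces only a small power of the number of variables to be used. The second part closes the gap. For each possible size of the support, it compresses the solution to about that size and fills the space saved with a smaller copy of the whole construction.

## 4 Discussion

### 4.1 Approximation

Fix $r\in(0,1]$, and consider minimizing $|K|$ subject to $R_K^2\ge r$. Under the assumption of Theorem 2(iii), no polynomial algorithm achieves the ratio
$$m\big/2^{(\log\log m)^{2+\delta}}$$
for any $\delta>0$. This remains true if the algorithm only has to deliver $R^2>2^{-m}$.

The ratio $O(m/\log m)$ is attainable. Divide the variables into $\lceil\log m\rceil$ nearly equal groups and try all unions of groups. The remaining gap is therefore quasi-polynomial in $\log m$. I do not know whether hardness holds when $\kappa$ is a fixed power of $\log m$.

### 4.2 The relevance of the hard instances

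These are worst-case results. The knowledge bases constructed here are highly collinear, and their entries may have polynomially many digits. Some collinearity is unavoidable. Das and Kempe (2018) show that forward regression obtains a fraction $1-e^{-\lambda}$ of the best $R^2$ with $k$ variables, where $\lambda$ is the smallest eigenvalue of the correlation matrix of any $2k$ variables. The theorems make no claim about well-conditioned or randomly drawn data.

### 4.3 Implications

*Surprise.* The discovery that one person points out to another need not be a marginal improvement. It can replace a rule that uses almost every variable and explains almost nothing by a very short rule that is exact.

*Disagreement.* Agents with the same data may disagree even about whether a useful simple rule exists. Tolerance for long or inaccurate rules does not in general remove this possibility.

### 4.4 Related literature

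Natarajan (1995) proved that sparse approximation is NP-hard. Amaldi and Kann (1998), building on Arora, Babai, Stern and Sweedyk (1997), obtained the factor $2^{(\log m)^{1-\delta}}$ for exact fits, assuming that NP has no quasi-polynomial algorithms. Foster, Karloff and Thaler (2015) allowed an inexact fit as well, and theirs is the closest result on regression that I know. Theorem 2(ii) raises their factor to $m/2^{(\log m)^\delta}$ with a deterministic reduction. Their data, unlike mine, are Boolean. Lin, Mirrokni and Woodruff (2026) give lower bounds in terms of the condition number, under a small-set expansion hypothesis.

For binary codes of length $m$, Song proved that the nearest codeword problem is NP-hard to approximate within $m^{1-\delta}$; see the account by Gao (2026). Another recent preprint, arXiv:2612.12869, concerns shortest vector and minimum distance problems, and discusses the real version of the latter. Theorem 2(i) is a real counterpart of Song's result, and I claim no priority for that polynomial range. The contribution here is the bound on $k$ in Theorem 1, which leads to (ii) and (iii).

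Several tools are borrowed. Lemma 1 is essentially the expansion theorem of Kalev and Ta-Shma (2022), which continues the polynomial method of Guruswami, Umans and Vadhan (2009). I include a proof in the form needed. Comparing rows with columns, and then recursing, follows the pattern of low-degree testing and proof composition in Arora and Safra (1998). Amplification by products appears in Arora et al. (1997), and amplification by dispersers in Zuckerman (2007). The final spreading step follows Alon, Bruck, Naor, Naor and Roth (1992). Mirroring the observations to remove the intercept is a device of AGPS.

## 5 Appendix: Proofs

A *weighting* $\mu$ is a real function on a finite set. Negative values are allowed. Its *mass* is the sum of its values, and $|\mu|$ is the size of its support. Its *image* $f\mu$ under a map $f$ gives each point the total weight of its preimages. Thus $|f\mu|\le|\mu|$. Averages over uniformly chosen field elements are denoted by $\mathbb E$.

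### Fingerprints

Let $\ell\ge2$ and $t\ge1$ be integers such that
$$h:=128\ell^3t^2\le2^t.\tag{1}$$
Choose a prime $p$ with $h^2<p<2h^2$, and put
$$\tau=\lceil t/\log h\rceil+2,\qquad \eta=\frac1{32\ell}.$$
Let $P_j$ be the space of polynomials in $\mathbb F_p[T]$ of degree less than $j\tau$. Then $\tau\le t$ and
$$2^t\le|P_1|\le h^{3\tau}\le2^{12t}.$$

Put $U=P_2^\ell$. For $x\in\mathbb F_p$ and $1\le i\le\ell$, let $z_i(x)\in P_1$ be the remainder of $T^{2\tau(i-1)}$ modulo $(T-x)^\tau$. The *fingerprint* of $u\in U$ is
$$H_xu=\sum_{i=1}^{\ell}z_i(x)u_i\in P_3 .$$
The products in this sum are not reduced. On tuples of elements of $U$, the map $H_x$ acts componentwise.

**Lemma 1** *Let $1\le j\le\ell$. Every weighting $\mu$ on $U^j$ with $|\mu|\le2^t$ satisfies $\mathbb E_x|H_x\mu|\ge(1-\eta)|\mu|$. In particular, if $H_x\mu=0$ for all $x$, then $\mu=0$.*

**Proof.** Identify $(u^1,\dots,u^j)$ with the polynomial
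$$f=\sum_{b,i}T^{2\tau((b-1)\ell+i-1)}u_i^b .$$
This identification is injective, and $\deg f<2\tau\ell^2<p$. The fingerprint at $x$ determines $f$ modulo $(T-x)^\tau$. Put $\Delta=2\tau^2\ell^2h$, so that $\Delta\le h^2/(64\ell)\le\eta p/2$.

I claim that every nonempty set $S$ of at most $2^t$ such polynomials has a member that shares its fingerprint with another member for at most $\Delta$ values of $x$.

Consider polynomials $Q(V_0,\dots,V_{\tau-1})$ over $\mathbb F_p$ of degree less than $h$ in each variable. Write $Q[f]=Q(f,f',\dots,f^{(\tau-1)})$, which has degree less than $\Delta$ in $T$. Requiring $Q[f]=0$ for all $f\in S$ imposes at most $2^t\Delta<h^\tau$ linear conditions on $h^\tau$ coefficients. Take a nonzero solution of least total degree. It is not constant. Let $V_b$ be its variable of highest index.

Since $h<p$, the derivative $\partial Q/\partial V_b$ is nonzero. By minimality, some $f\in S$ has
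$$G:=(\partial Q/\partial V_b)[f]\ne0.$$
The polynomial $G$ has fewer than $\Delta$ roots.

Suppose that $G(x)\ne0$ and that another $g\in S$ has the same fingerprint as $f$ at $x$. Then $g-f$ vanishes at $x$ to some order $e$ with $\tau\le e<p$. For $i\le b$, its $i$th derivative vanishes to order exactly $e-i$. Expand $Q[g]-Q[f]$ in these derivatives. The term $G\cdot(g-f)^{(b)}$ has order exactly $e-b\ge1$. The other linear terms have higher order, and the nonlinear terms have order at least $2(e-b)$. Hence $Q[g]\ne Q[f]$, a contradiction. This proves the claim.

Now let $S$ be the support of $\mu$. Removing its points one at a time by the claim gives $\sum_x|H_x(S)|\ge(p-\Delta)|S|$. For each $x$, at least $2|H_x(S)|-|S|$ fingerprints have exactly one preimage in $S$, and these receive nonzero weight. Averaging gives $\mathbb E_x|H_x\mu|\ge(1-2\Delta/p)|S|$. □

### Recovering a matrix from its fingerprints

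For an $\ell\times\ell$ matrix $a$ over $P_1$ with rows $a_1,\dots,a_\ell$, define two elements of $U$:
$$C_xa=\sum_i z_i(x)a_i,\qquad D_ya=(H_ya_1,\dots,H_ya_\ell).$$
Thus $C_x$ fingerprints each column and $D_y$ fingerprints each row. Since multiplication of polynomials commutes,
$$H_yC_xa=H_xD_ya.\tag{2}$$

**Lemma 2** *Let $s\le2^t/8$. For $x,y\in\mathbb F_p$ and $1\le i\le\ell$, let $\mu_{x,i}$ be a weighting on $P_1^\ell\times U$ and $\nu_y$ a weighting on $U$, each with support of size at most $s$. Suppose that, for all $x,y,i$,*

$(*)$ *the image of $\mu_{x,i}$ under $(\rho,c)\mapsto(H_y\rho,H_yc)$ equals the image of $\nu_y$ under $d\mapsto(d_i,H_xd)$.*

*Then there is a weighting $\pi$ on matrices, with $|\pi|\le2\,\mathbb E_y|\nu_y|$, such that every $\nu_y$ equals $D_y\pi$ and every $\mu_{x,i}$ is the image of $\pi$ under $a\mapsto(a_i,C_xa)$.*

**Proof.** Consider first any family that satisfies $(*)$ and has supports of size at most $3s$. Put $\sigma=\mathbb E_y|\nu_y|$. By Lemma 1 and $(*)$,
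$$|\mu_{x,i}|\le\sigma/(1-\eta)\le(1+2\eta)\sigma.\tag{3}$$
If $\sigma=0$, the whole family vanishes. If $\sigma>0$, I claim that there are a matrix $a$ and a number $\omega\ne0$ such that $\nu_y(D_ya)=\omega$ for at least three quarters of the values of $y$.

By Lemma 1, fix $x$ so that $\theta_y:=H_x\nu_y$ satisfies $\mathbb E_y|\theta_y|\ge(1-\eta)\sigma$. For every $i$, the $c$-marginal of $\mu_{x,i}$ has image $\theta_y$ under $H_y$. Applying Lemma 1 to differences shows that these marginals coincide. Call their common value $\psi$.

Every point in the support of $\theta_y$ has a preimage in the support of $\nu_y$, and one in the support of each $\mu_{x,i}$. Call the point *simple* if all these $\ell+1$ preimages are unique. The number of points that are not simple is at most
$$(|\nu_y|-|\theta_y|)+\sum_i(|\mu_{x,i}|-|\theta_y|).$$
By (3), the average number of simple points is at least $(1-2\eta-3\ell\eta)\sigma\ge\frac78\sigma$.

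Let $e$ be simple for $y$, and choose $c$ in the support of $\psi$ with $H_yc=e$. For each $i$ there is a row $\rho_i$ with $\mu_{x,i}(\rho_i,c)\ne0$, and simplicity makes it unique. These rows form a matrix $a(c)$ that depends only on $c$. Let $d$ be the unique preimage of $e$ in the support of $\nu_y$. Among pairs with second coordinate $e$, each side of $(*)$ is supported on a single point. Therefore $d_i=H_y\rho_i$ for all $i$, and
$$\nu_y(D_ya(c))=\theta_y(e)=\psi(c).$$
For a given $y$, distinct simple points give distinct $c$. Since $|\psi|\le(1+2\eta)\sigma\le\frac76\sigma$, some $c$ arises for at least three quarters of the values of $y$. This proves the claim.

Now start from the given family. Subtract $\omega$ from each $\nu_y$ at $D_ya$, and from each $\mu_{x,i}$ at $(a_i,C_xa)$. By (2), condition $(*)$ is preserved. Each support grows by at most one point, while $\sigma$ falls by at least $\frac34-\frac14=\frac12$. Repetition therefore ends after at most twice the initial value of $\sigma$ steps, and no support ever exceeds $3s$. The subtracted point masses form $\pi$. □

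### Shortening the strings

Put $\Sigma=\{0,1\}^t$ and $\Omega=\Sigma^{150}$. A *scanner* is a map $\Sigma^n\to\Omega$ computed by reading the symbols from left to right while keeping a state in $\Omega$. It is specified by an initial state and a transition table for each position. Its output is its final state.

A *network of length $n$* consists of nodes and links. A link $(v,f,v',f')$ names two nodes, possibly equal, and a scanner for each. The *size* of the network is the number of nodes and links.

A *solution* assigns to each node $v$ a weighting $\mu_v$ on $\Sigma^n$. These weightings must all have the same mass, and $f\mu_v=f'\mu_{v'}$ must hold for every link. The solution is *pure* if each $\mu_v$ is a unit point mass. It is *$s$-sparse* if $|\mu_v|\le s$ for each $v$.

**Lemma 3** *Suppose that $\ell=\lceil\sqrt n\rceil\ge75$ and that (1) holds. A network of length $n$ and size $S$ can be converted, in time polynomial in $S$ and $2^t$, to a network of length $25\ell+150$ and size at most $S(nt)^{O(1)}$ such that:*

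*(a) if the old network has a pure solution, so does the new one;*

*(b) if the new network has an $s$-sparse solution with $s\le2^t/8$, the old one has a $2s$-sparse solution of the same mass.*

**Proof.** Whenever one finite set is coded injectively in another, decode by a fixed left inverse. Code $\Sigma$ in $P_1$. After padding, a string in $\Sigma^n$ is then coded row by row as an $\ell\times\ell$ matrix. Also code $\Omega$ in $U$, which is possible because $\ell\ge75$.

For an old scanner $f$, let $F_i(q,\rho)$ be the state reached from state $q$ by reading the decoded row $\rho$ as row $i$. Padding is ignored. The map $F_1$ disregards $q$ and starts from the initial state of $f$.

*Nodes.* A *layer* consists of nodes $(x,i)$, whose strings represent triples $(q,\rho,c)$, and nodes $y$, whose strings represent pairs $(q,d)$. Here $x,y\in\mathbb F_p$ and $1\le i\le\ell$. The state $q\in\Omega$ takes 150 symbols. The row $\rho$ is stored as $\ell$ symbols of $\Sigma$. Each of $c,d\in U$ takes $24\ell$ symbols, and the shorter strings are padded.

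Each old node receives a layer numbered 0. Each scanner attached to that node by a link receives its own further layers $1,\dots,\ell$.

*Links.* For all $x,y,\xi\in\mathbb F_p$ and $1\le i\le\ell$, impose the following links.

1. Within each layer, link $(H_\xi q,H_y\rho,H_yc)$ at node $(x,i)$ to $(H_\xi q,d_i,H_xd)$ at node $y$.
2. For each old scanner, link $(H_\xi F_i(q,\rho),H_yc)$ at node $(x,i)$ of layer $i-1$ to $(H_\xi q,H_yc)$ at node $(x,i)$ of layer $i$.

In addition, for each old link, link $q$ at one node of the last layer of its first scanner to $q$ at one node of the last layer of its second scanner.

All these maps are scanners. The scanner first reads $q$. If $F_i$ is needed, it runs the old transition tables while reading $\rho$. In links 1 and 2 it then replaces the state by its fingerprint, which takes 36 symbols. The rest of the computation needs at most two accumulators of 36 symbols each and a buffer of 24 symbols, for a total of $132\le150$. The two ends of a link code their outputs in the same way. The size bound follows from $p=(\ell t)^{O(1)}$.

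*(a)* Let $a$ code the string at an old node. In all its layers use $\rho=a_i$, $c=C_xa$ and $d=D_ya$. In layer $j\ge1$, let $q$ be the scanner's state after $j$ rows. In layer 0, use any fixed $q$. By (2) and the old links, all new links hold.

*(b)* Pass from strings to the triples and pairs they represent. This does not enlarge supports. In link 1, fix the last two coordinates of the output and apply Lemma 1, with $\xi$ varying, to the difference of the two resulting weightings of $q$. The link therefore holds with $q$ in place of $H_\xi q$.

For each fixed $q$, Lemma 2 now applies to the corresponding slices of a layer. Combining the slices gives a weighting $\pi$ on pairs $(q,a)$ whose images are the weightings of that layer, with
$$|\pi|\le2\sum_q\mathbb E_y|\nu_y(q,\cdot)|\le2s.$$

Let $\pi_0,\dots,\pi_\ell$ be these weightings for the layers of an old scanner $f$. Let $\zeta$ be $\pi_i$ minus the image of $\pi_{i-1}$ under $(q,a)\mapsto(F_i(q,a_i),a)$. Then $|\zeta|\le4s$. By link 2, its image under
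$$(q,a)\mapsto(H_\xi q,H_yC_xa)$$
vanishes for all $\xi,y,x$. Apply Lemma 1 three times, each time on slices with the other coordinate fixed. Varying $\xi$ shows that the image under $(q,H_yC_xa)$ vanishes. Varying $y$ shows that the image under $(q,C_xa)$ vanishes. Varying $x$, with $j=\ell$ in the lemma, shows that $\zeta=0$.

Give each old node $v$ the decoded $a$-marginal $\mu_v$ of its weighting $\pi_0$. By the preceding paragraph, the $q$-marginal of $\pi_\ell$ is $f\mu_v$. The links between last layers therefore give the old links. Masses are unchanged, and $|\mu_v|\le2s$. □

### From networks to linear equations

Fix a formula of size $N$. A *system* is a list of homogeneous linear equations with integer coefficients in real unknowns. One unknown is called the mass, and each of the others is either *visible* or *auxiliary*. The *weight* of a solution is its number of nonzero visible unknowns. An *$(n,k,s)$-system* has at most $n$ visible unknowns and satisfies two conditions:

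- if the formula is satisfiable, some solution has mass 1 and weight at most $k$;
- otherwise, every solution of nonzero mass has weight at least $s$.

**Lemma 4** *There is an absolute integer constant $C\ge2$ such that, for every integer $u\ge C\log N$, a $(2^u,\;N^Cu^{C\log\log N},\;2^{u/C})$-system can be constructed in time $2^{O(u)}$.*

**Proof.** Let $t\ge C_1\log N$, with $C_1$ sufficiently large. Then (1) holds for all $\ell\le N$.

Begin with a network of length $N$ with one node. The first bit of each symbol is read as a truth value. Using the fingerprints with $\ell=N$, regard a string $a$ as an element of $U$. For each clause and each $x$, link
$$(H_xa,\ \mathbf 1[a\text{ violates the clause}])\quad\text{to}\quad(H_xa,\ 0).$$
This network has size $(Nt)^{O(1)}$, and a satisfying assignment gives a pure solution. In a $2^t$-sparse solution, the restriction to strings violating a given clause has zero image under every $H_x$. By Lemma 1 it vanishes. Hence an unsatisfiable formula admits no $2^t$-sparse solution of nonzero mass.

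Choose a constant $n_0\ge75^2$ such that $25\lceil\sqrt n\rceil+150\le n^{2/3}$ for all $n>n_0$. Apply Lemma 3 until the length is at most $n_0$, keeping $t$ fixed and choosing the field anew in each round. There are $J=O(\log\log N)$ rounds, and the product of the successive lengths is at most $N^3$. The final size is therefore
$$N^{O(1)}t^{O(\log\log N)}\le2^{O(t)}.$$

If the formula is satisfiable, the final network has a pure solution. Since $C_1$ is large, $2^{J+3}\le2^{t/2}$. Thus, by Lemma 3(b), an unsatisfiable formula admits no $2^{t/2}$-sparse solution of nonzero mass in the final network.

Take the values of the final weightings as visible unknowns. There are at most $2^{C_2t}$ of them, for an absolute constant $C_2$. The links and the mass conditions are linear equations. Put $t=\lfloor u/C_2\rfloor$ and take $C$ sufficiently large. □

### Filling the knowledge base

I use the explicit dispersers of Ta-Shma, Umans and Zuckerman (2007), which have logarithmic seed length and logarithmic entropy loss. The form needed is the following.

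*There is a constant $c_0$ such that, for $u\ge2$ and $1\le j\le u$, one can construct in time $2^{O(u)}$ a bipartite graph with $2^u$ left vertices, left degrees at most $g=u^{c_0}$, and $B\ge2^j/g$ right vertices, in which every set of at least $2^j$ left vertices has at least $B/2$ neighbors.*

**Lemma 5** *There is a constant $c_1$ such that, for $u\ge2$ and $1\le j\le u$, one can construct in time $2^{O(u)}$ an integer matrix $M_j$ with $2^u$ columns, at most $2^ju^{c_1}$ rows, and at most $u^{c_1}$ nonzero entries per column, for which*
$$2^j\le|v|<2^{j+1}\quad\Longrightarrow\quad|M_jv|\ge2^j/u^{c_1}.$$

**Proof.** In the disperser, necessarily $B\le2^{j+1}g$. Number the left vertices $1,\dots,2^u$. For each right vertex $b$ and each integer $0\le e<8g^2$, include the row
$$v\mapsto\sum_{i\text{ adjacent to }b}i^ev_i.$$
The support of $v$ meets fewer than $2^{j+1}g\le2g^2B$ edges. So fewer than $B/4$ right vertices have more than $8g^2$ neighbors in the support, and at least $B/4$ have between 1 and $8g^2$. For each of the latter, some row is nonzero on $v$, by the nonsingularity of Vandermonde matrices. □

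**Lemma 6** *For every integer $w\ge\log N$, a $(2^wL,\,L,\,2^w/L)$-system can be constructed in time $2^{O(w)}$, where $L$ is an integer with*
$$\log L=O\Big((\log N+\log w\cdot\log\log N)\log\frac{2w}{\log N}\Big).\tag{4}$$

**Proof.** Let $\Lambda=N^Cw^{\lceil C\log\log N+c_1+1\rceil}$. Define
$$d(u)=\begin{cases}1,&0\le u<C\log N,\\ 1+d(u-\lfloor u/C\rfloor),&u\ge C\log N.\end{cases}$$
This function is nondecreasing, and $d(w)=O(\log(2w/\log N))$. For $u\le w$, I construct by induction a
$$\big(2^u\Lambda^{d(u)},\ \Lambda^{d(u)},\ 2^u/\Lambda^{d(u)}\big)\text{-system }\mathcal S_u.$$

If $u<C\log N$, use one visible unknown, required to equal the mass. This suffices because $2^u\le\Lambda$.

Otherwise, start with the system of Lemma 4. Keep its mass as the mass of $\mathcal S_u$. Write $v$ for its visible vector, padded with zeros to length $2^u$. For each $j$ with $\lfloor u/C\rfloor\le j\le u$ and each coordinate $i$ of $v$, add a separate copy of $\mathcal S_{u-j}$ whose mass is required to equal $v_i$. Let $Z_j$ be the matrix whose $i$th row is the visible vector of this copy. The visible unknowns of $\mathcal S_u$ are the entries of the matrices $M_jZ_j$. All other unknowns, apart from the mass, become auxiliary.

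The number of visible unknowns is at most
$$\sum_j2^ju^{c_1}\cdot2^{u-j}\Lambda^{d(u)-1}\le2^u\Lambda^{d(u)}.$$

Suppose the formula is satisfiable. Take the sparse solution $v$ from Lemma 4, and let the $i$th copy of $\mathcal S_{u-j}$ be $v_i$ times a sparse solution of mass 1. The weight is at most $u\cdot u^{c_1}|v|\,\Lambda^{d(u)-1}\le\Lambda^{d(u)}$.

Suppose it is unsatisfiable, and take a solution of nonzero mass. Then $j=\lfloor\log|v|\rfloor$ is in the range used above. By linearity, row $b$ of $M_jZ_j$ is the visible vector of a solution of $\mathcal S_{u-j}$ with mass $(M_jv)_b$. By Lemma 5, at least $2^j/u^{c_1}$ of these masses are nonzero. The weight is therefore at least
$$\frac{2^j}{u^{c_1}}\cdot\frac{2^{u-j}}{\Lambda^{d(u)-1}}\ge\frac{2^u}{\Lambda^{d(u)}}.$$

The step with parameter $u$ multiplies the description length and the construction time by $2^{O(u)}$. The parameters decrease geometrically along the recursion, so the total is $2^{O(w)}$. Take $L=\Lambda^{d(w)}$. □

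### Proofs of the main results

**Proof of Theorem 1.** Start with the system of Lemma 6. Since $w\ge\log N$, (4) implies $L\le2^{O(w)}$. Pad the visible vector with zeros so that its length $n$ is a perfect square between $2^wL$ and $4\cdot2^wL$. If the formula is unsatisfiable, every solution of mass 1 is nonzero in at least a fraction $\alpha=1/(4L^2)$ of these coordinates.

*Spreading the support.* There is an explicit 8-regular graph on $n$ vertices whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$ (the Margulis–Gabber–Galil graph; see Hoory, Linial and Wigderson 2006, Section 8). A suitable power has degree $g=(2L/\varepsilon)^{O(1)}$ and eigenvalue bound $\lambda$ with $\lambda^2\le\varepsilon\alpha/2$.

For a set of density $\alpha'\ge\alpha$, the fraction of a random vertex's edges that lead into the set has mean $\alpha'$ and variance at most $\lambda^2\alpha'$. By Chebyshev's inequality, at most a fraction $\varepsilon/2$ of the vertices have no neighbor in the set.

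At each vertex, use the $g$ neighboring coordinates as the coefficients of a polynomial of degree less than $g$. Make its values at $1,\dots,\lceil2g/\varepsilon\rceil$ the new visible unknowns. Their number is
$$m=n\lceil2g/\varepsilon\rceil\ge2^w.$$
In the satisfiable case, some solution of mass 1 has weight at most $k:=Lg\lceil2g/\varepsilon\rceil$, which obeys the required bound by (4). In the unsatisfiable case, every solution of mass 1 has weight at least $(1-\varepsilon/2)^2m>(1-\varepsilon)m$.

*Producing the observations.* By Gaussian elimination, compute the affine space $\mathcal A\subseteq\mathbb R^m$ of visible vectors of solutions with mass 1. If $\mathcal A$ is empty, the formula is unsatisfiable, and I replace $\mathcal A$ by $\{(1,\dots,1)\}$. If $0\in\mathcal A$, the formula is satisfiable, and I replace $\mathcal A$ by $\{(1,0,\dots,0)\}$. One can now compute an integer matrix $A$ and a rational vector $b$ such that
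$$\mathcal A=\{\beta:A\beta=0,\ b^\top\beta=1\}.$$

For an integer $W$ specified below, set
$$X=\begin{pmatrix}b^\top\\ WA\\ -b^\top\\ -WA\end{pmatrix},\qquad Y=\begin{pmatrix}1\\0\\-1\\0\end{pmatrix}.$$
Every variable has mean zero. Hence, with $0/0$ read as 0,
$$R_K^2=\max_{\beta\text{ supported on }K}\frac{(b^\top\beta)^2}{(b^\top\beta)^2+W^2\|A\beta\|^2}.$$
If $K$ supports a point of $\mathcal A$, then $R_K^2=1$. This proves the first assertion.

If $K$ supports no such point, then $b^\top\beta=0$ whenever $\beta$ is supported on $K$ and $A\beta=0$. Thus $b_K=A_K^\top\phi$ for some vector $\phi$, where the subscript denotes restriction to $K$. By Cramer's rule and Hadamard's inequality, one can choose $\|\phi\|\le\Gamma$. Here $\Gamma$ is an efficiently computable integer, independent of $K$, whose bit length is polynomial in that of $(A,b)$. Then $|b^\top\beta|\le\Gamma\|A\beta\|$ for all $\beta$ supported on $K$. With $W=2^m\Gamma$, this gives $R_K^2\le2^{-m}$.

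In the unsatisfiable case, this applies to every $K$ with $|K|\le(1-\varepsilon)m$. All the steps take time $2^{O(w)}$. □

**Proof of Theorem 2.** A polynomial algorithm runs on the output of Theorem 1 in time $2^{O(w)}$. It decides satisfiability whenever $k\le\kappa(m)$. Since $m\ge2^w$, it suffices to have $k\le\kappa(2^w)$ for all large $N$.

(i) Take $w=\lceil B\log N\rceil$. Then $\log k=O(\log(2B)\log N)$ for large $N$, with an implied constant independent of $B$. This is at most $\delta w$ if $B$ is a large enough constant.

(ii) Take $w=\lceil(\log N)^{2/\delta}\rceil$. Then $\log k=O(\log N\log\log N)\le w^\delta$ for large $N$.

(iii) For any fixed $\gamma\in(0,1)$, take $w=\lceil N^\gamma\rceil$. Then, for large $N$,
$$\log k=O\big((\log w)^2\log\log w\big)\le(\log w)^{2+\delta}.$$
Satisfiability would be decidable in time $2^{O(N^\gamma)}$ for every such $\gamma$, and the stated inclusion follows from its NP-completeness. □

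**Proof of Proposition 3.** Divide the variables into $q=\lceil k/\varepsilon\rceil$ groups of size at most $\lceil m/q\rceil$. Regress $Y$ on every union of $k$ groups and keep the best. There are $\binom qk\le(2e/\varepsilon)^k$ unions, each has at most $\varepsilon m+k$ variables, and one of them contains the given $k$ variables. □
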